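# The Cost of Universality in Composite Agents with Fixed Time Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal program must do as well, whenever it is interrupted, as a program that knew the deadline in advance. It is given a faster machine to make this possible. For a system of several components, the standard construction restarts the whole system with doubled budgets and needs a machine four times faster. We ask how much of this factor can be saved by keeping intermediate results and rerunning only some components. We consider deterministic programs on one processor, and tree-structured compositions in which the optimal allocation gives each component a fixed share of any known deadline. Let $\kappa$ be the speed-up required in the worst case over performance profiles with these shares. We show that $\kappa=4$ exactly when the composition is a pipeline, and that $e<\kappa<4$ otherwise. We find $\kappa$ and an optimal program for every composition with two leaves, and for any number of pipelines, of arbitrary shares, whose outputs are combined at no cost. For every tree we determine $\kappa-e$ to within absolute constant factors. Finally, we show that computing $\kappa$ exactly is NP-hard.

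## 1. Introduction

Real-time agents are usually assembled from parts, each of which can trade time for quality. Russell and Subramanian (1995) proposed that such agents be made *universal*: a single program, on a machine faster by a constant factor, should match the best program for each deadline. Their method for composite systems has two steps. One first divides a known total runtime among the components. One then runs the resulting system repeatedly, doubling the total each time, at the price of a fourfold speed-up.

The second step takes no account of the structure used in the first. A designer in fact has two options:

- *Restarting*: every round discards the previous round's work. The system then behaves as one decision procedure, and the factor 4 is known to be necessary.

- *Staggering*: the program stores each component's latest output. It improves one branch, reruns the components that depend on that branch, and leaves the rest alone. Improvements come in smaller instalments, but components shared by several branches must be paid for more often.

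When does staggering help, and by how much? We study this question for deterministic programs on one processor. The composition is a tree, and the best allocation of a known deadline gives each component a fixed share. Write $\kappa$ for the speed-up needed in the worst case over performance profiles with these shares. We establish three results:

1. Stored results are of no help in a pipeline, and they help in every other tree. For pipelines of total shares $c_1,\dots,c_n$ whose outputs are combined at no cost,
$$1/\kappa=\max_{0\le z\le 1/\max_i c_i}\; z\prod_{i=1}^n(1-c_iz).$$
There is a similar formula for every tree with two leaves.

2. For every tree, $\kappa-e$ lies within absolute constant factors of a quantity computed by one pass over the tree. In particular, $\kappa$ approaches $e$ precisely when the share of the heaviest leaf-to-root path approaches zero. The cost of universality on a serial machine thus reflects the amount of parallelism in the composition.

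3. Computing $\kappa$ exactly is NP-hard, even though the optimal allocation is given.

Section 2 reviews earlier work, and section 3 defines compositions and universal programs. Section 4 constructs staggered programs and proves a lower bound that matches them in the cases just listed. Section 5 treats general trees, and section 6 considers computational complexity. We close with some open problems.

## 2. Historical Perspective

A *contract algorithm* must be told its runtime before it starts. Russell and Zilberstein (1991) showed that doubling makes such an algorithm interruptible with a speed-up of 4. Zilberstein and Russell (1996) studied how to compile a composition into a single contract algorithm, to which doubling can then be applied. This is the route to universal composite programs described by Russell and Subramanian (1995, section 6.3).

Later work sought the best constants. Zilberstein, Charpillet and Chassaing (2003) showed that 4 is optimal for one algorithm. For $n$ independent problems, compared with an equal division of the deadline, they obtained $(1+1/n)^{n+1}$. Bernstein, Finkelstein and Zilberstein (2003) treated cyclic schedules on several processors, and López-Ortiz, Angelopoulos and Hamel (2014) proved those schedules optimal among all schedules. Angelopoulos and López-Ortiz (2018) considered other measures for equally important problems. Recent papers address average-case ratios (Guo et al., 2026) and randomization (Zaakour et al., 2026). In these scheduling models no run consumes the output of another. In our terms, the known cases are a single component and $n$ equal components combined at no cost. We know of no earlier determination of the constant for unequal shares or dependent components.

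The single-component problem is equivalent to *online bidding*, where the optimal ratio is 4 for deterministic strategies and $e$ for randomized ones (Chrobak, Kenyon, Noga & Young, 2008). The randomized strategy shifts a geometric sequence by a random phase, a device from search theory (Gal, 1980). Our constructions adapt this device and the round-robin schedules above, giving different phases to different branches. We also borrow the practice of accounting for work on a logarithmic time scale (see, for example, Guo et al., 2026). The main lower bound uses a different tool, a potential defined by a random set of components, which needs no assumption about the order of the runs.

## 3. Components, Programs and Schedules

We first describe the composite system and the programs that can be built from it. We then put those programs into a convenient normal form.

### 3.1 Specifying compositions

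**Definition 1** *Composition: a finite rooted tree $T$ whose vertices, or components, have shares $w_v\ge0$. The shares sum to 1 and are positive at the leaves.*

Each component takes the outputs of its children as inputs, and the root recommends an action. A component of share zero combines its inputs at no cost. A *pipeline* is a tree with one leaf.

We write $w(A)$ for the total share of a set $A$. Let $T_v$ be the subtree consisting of $v$ and its descendants, and let $W_v=w(T_v)$. Let $d_v$ be the total share of the proper ancestors of $v$. The heaviest path has share
$$D=\max_v\,(d_v+w_v).$$
Since leaves have positive shares, $d_v<D$ for every $v$. A set is *closed* if it contains all ancestors of its members.

### 3.2 Specifying universal programs

Runtimes are measured on a fixed machine $M$, and $kM$ is a machine $k$ times faster.

**Definition 2** *Program: a sequence of runs. A run of $v$ is given a runtime $\tau$ and one earlier result of each child of $v$. It produces a result whose level is the minimum of $\tau/w_v$ and the levels of its inputs. If $w_v=0$ we read $\tau/w_v$ as infinite.*

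Results may be stored and reused at no cost. A run does not benefit from earlier runs of the same component. Time-slicing would add nothing, because executing runs in order of completion finishes each no later.

**Definition 3** *Universal program: a program is $k$-universal if, for every $t\ge1$, it produces a root result of level at least $t$ within total runtime $kt$. The infimum of the $k$ for which such a program exists is $\kappa(T)$.*

The time unit is arbitrary, so the condition $t\ge1$ says only that there is an earliest possible deadline.

Levels are related to decision quality as follows. Suppose that the quality of each result is a nondecreasing function of its runtime and of the qualities of its inputs. We say that these performance profiles *have shares $w$* if, for every $t$, the runtimes $w_vt$ maximize root quality among allocations with total at most $t$. Fixed shares arise when errors add in the form $\sum_v a_v\tau_v^{-\alpha}$, and when qualities multiply in the form $\prod_v\tau_v^{\alpha_v}$. They also arise for the *bottleneck profiles*, in which quality equals level.

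**Lemma 1** *For any profiles with shares $w$, a $k$-universal program on $kM$ holds, at every time $t\ge1$, a root result at least as good as any that can be produced on $M$ by time $t$. For the bottleneck profiles, only $k$-universal programs have this property.*

**Proof:** A root result depends on one run of each component, so no program on $M$ does better by time $t$ than the allocation $(w_vt)$. A root result of level at least $t$ has given each component at least that allocation. For the bottleneck profiles, the best quality available on $M$ at time $t$ is exactly $t$. $\Box$

Thus $\kappa(T)$ is the worst-case cost of universality for the given tree and shares. Because the comparison holds at every time, it also holds in expectation for any heralded stochastic deadline on $[1,\infty)$.

### 3.3 Relating programs and schedules

**Definition 4** *Schedule: a family of unbounded sets $B_v\subset(1,\infty)$, each with finitely many points in any bounded interval, such that $B_v\subseteq B_p$ whenever $p$ is the parent of $v$. If $b_v(t)$ is the least element of $B_v$ exceeding $t$, the cost of the schedule at $t$ is*
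$$C(t)=\sum_v w_v\sum_{b\in B_v,\ b\le b_v(t)}b .$$
*The schedule has ratio $k$ if $C(t)\le kt$ for all $t\ge1$.*

The set $B_v$ lists the levels at which $v$ is run. The following lemma is proved in the appendix.

**Lemma 2** *A $k$-universal program exists if and only if a schedule of ratio $k$ exists.*

A schedule proceeds in stages. Let $t_0=1$, and let $t_1<t_2<\cdots$ be the levels of the root. For $j\ge0$ put $x^j_v=b_v(t_j)$ and $C_j=C(t_j)$. Stage 0 runs each component $v$ at level $x_v^0$. Stage $j\ge1$ reruns the closed set
$$U_j=\{v:t_j\in B_v\}.$$
For $v\in U_j$ we have $x_v^{j-1}=t_j$, while for $v\notin U_j$ we have $x_v^{j-1}=x_v^j>t_j$. The stage costs
$$\Delta_j=C_j-C_{j-1}=\sum_{v\in U_j}w_vx_v^j .$$
We always have $C_j>t_j$. The schedule has ratio $k$ exactly when $C_j\le kt_j$ for all $j\ge0$.

## 4. Provably Optimal Universal Programs

We give two constructions, prove a lower bound for all compositions, and then examine the cases in which the bounds meet.

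### 4.1 Staggered schedules

Take a periodic sequence $(U_j)_{j\in\mathbb Z}$ of nonempty closed sets covering $T$. Take levels $(t_j)_{j\in\mathbb Z}$ increasing from 0 to $\infty$, with $t_0=1$, and set $B_v=\{t_j:j\ge1,\ v\in U_j\}$. Let $\nu(v,j)$ be the first index after $j$ whose set contains $v$. The schedule has ratio $k$ provided that
$$\sum_{v\in U_j}w_v\,t_{\nu(v,j)}\le k(t_j-t_{j-1})\qquad\text{for all }j\in\mathbb Z. \tag{1}$$
Indeed, each term of $C_j$ appears on the left of (1) at some index at most $j$, and the right sides for those indices sum to $kt_j$.

**Lemma 3** *Let $U_1,\dots,U_m$ be closed sets of positive share that cover $T$, and let $0<z<1/\max_iw(U_i)$. Then there is a schedule of ratio $k$, where*
$$1/k=z\prod_{i=1}^m\bigl(1-z\,w(U_i)\bigr).$$

**Proof:** Repeat the sets periodically, and define the levels by $t_{j-1}=(1-z\,w(U_j))t_j$. Then $t_{j+m}=kzt_j$. Since $\nu(v,j)\le j+m$, the left side of (1) is at most $kz\,w(U_j)t_j=k(t_j-t_{j-1})$. $\Box$

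The choice $m=1$, $z=1/2$ is the doubling construction, so $\kappa\le4$. When only two branches alternate, we can account exactly for the components they share.

**Lemma 4** *Let $A$ and $A'$ be disjoint, nonempty unions of subtrees $T_v$, with shares $a$ and $b$. Let $r=1-a-b$ and $0<u<1/(r+\max(a,b))$. Then there is a schedule of ratio $k$, where*
$$\frac1k=\frac{u\,(1-ru-au)(1-ru-bu)}{1-ru}=u(1-u)+\frac{ab\,u^3}{1-ru}.$$

**Proof:** Put $z=u/(1-ru)$, so that
$$k=\frac{(1+rz)^2}{z(1-az)(1-bz)}. \tag{2}$$
For odd $j$ let $U_j=T\setminus A'$ and $s_j=a$. For even $j$ let $U_j=T\setminus A$ and $s_j=b$. Define the levels by $(1-s_jz)t_j=(1+rz)t_{j-1}$, which gives $t_{j+2}=kzt_j$. The left side of (1) is
$$s_jt_{j+2}+rt_{j+1}=kz(s_jt_j+rt_{j-1})=k(t_j-t_{j-1}).\qquad\Box$$

### 4.2 A lower bound for every composition

A general schedule need not be periodic, and it may rerun some branches far more often than others. We therefore need a way to value an arbitrary collection of stored results.

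For $0\le u\le1/D$, define
$$p_v(u)=\frac{uw_v}{1-ud_v}\in[0,1],\qquad F(u)=u\prod_{v\in T}\bigl(1-p_v(u)\bigr).$$
Let $H$ be a random set containing each $v$ independently with probability $p_v(u)$. The *potential* of a vector $x$ of levels is
$$\Phi_u(x)=\mathbb E\Bigl[\min_{v\in H}x_v\Bigr],$$
where a minimum over the empty set is taken to be zero.

**Lemma 5** *For any schedule and any $j\ge1$, let $\pi$ be the probability that $H$ meets $U_j$. Then*
$$(1-\pi)\,\Phi_u(x^j)\le\Phi_u(x^{j-1})-\pi t_j+F(u)\,\Delta_j .$$

**Proof:** Call $v$ *exposed* if it belongs to $H$ and none of its proper ancestors does. The factors $1-p_a=(1-ud_a-uw_a)/(1-ud_a)$ telescope along a path from the root. Hence $v$ is exposed with probability $p_v(1-ud_v)=uw_v$.

Let $Y=\mathbb E[\min_{v\in H\setminus U_j}x_v^{j-1}]$, and let $Z$ be the probability that $H\setminus U_j$ is empty. The vector $x^{j-1}$ equals $t_j$ on $U_j$ and is larger elsewhere, so
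$$\Phi_u(x^{j-1})=\pi t_j+(1-\pi)Y. \tag{3}$$

Now consider $\min_{v\in H}x^j_v$. If $H\setminus U_j$ is nonempty, this is at most $\min_{v\in H\setminus U_j}x_v^{j-1}$. Otherwise it is at most the sum of $x_v^j$ over the exposed members of $U_j$. Since $U_j$ is closed, this sum depends only on $H\cap U_j$, and is therefore independent of $H\setminus U_j$. Its expectation is $u\Delta_j$. Thus
$$\Phi_u(x^j)\le Y+Zu\Delta_j .$$
Multiply by $1-\pi$, and use (3) and the identity $(1-\pi)Zu=F(u)$. $\Box$

**Theorem 1** *For every composition, $\kappa(T)\ge1/\max_{0\le u\le1/D}F(u)$.*

**Proof:** Suppose that a schedule has ratio $k$ and that $\eta=1-k\max F>0$. Define
$$G_j(u)=k\,\Phi_u(x^j)-C_j .$$
Lemma 5 and the inequality $kt_j\ge C_j$ give
$$(1-\pi)\,G_j(u)\le k\,\Phi_u(x^{j-1})-C_j+kF(u)\Delta_j\le G_{j-1}(u)-\eta\Delta_j. \tag{4}$$

At $u=0$ the set $H$ is empty, so $G_j(0)<0$. At $u=1/D$ the leaf of a heaviest path always belongs to $H$, so
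$$G_j(1/D)\ge kt_{j+1}-C_j\ge C_{j+1}-C_j\ge0.$$
The continuous function $G_j$ therefore has a least zero $u_j\in(0,1/D]$. We show that these zeros grow without bound.

The probability of each value of $H$ is a continuously differentiable function of $u$ on $[0,1/D]$. The largest coordinate of $x^j$ occurs at some leaf $\ell$, and is at most $C_j/w_\ell$. Hence $|G_j'(u)|\le\Lambda C_j$ for a constant $\Lambda>0$ that depends only on $T$ and $k$.

It follows that $G_{j-1}(u)<\eta\Delta_j$ for every $u\in[0,1/D]$ less than $u_{j-1}+\eta\Delta_j/(\Lambda C_{j-1})$. By (4), $G_j(u)<0$ for all such $u$. Therefore
$$u_j-u_{j-1}\ge\frac{\eta\,\Delta_j}{\Lambda C_{j-1}}\ge\frac\eta\Lambda\ln\frac{C_j}{C_{j-1}} .$$
Since $C_j\to\infty$, this contradicts $u_j\le1/D$. $\Box$

### 4.3 Pipelines

In a pipeline, one might hope to run the early components rarely and reuse their outputs several times. This cannot lower the constant, whatever the shares may be.

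**Theorem 2** *Every composition satisfies $e<\kappa(T)\le4$, and $\kappa(T)=4$ if and only if $T$ is a pipeline.*

**Proof:** Since $p_v\ge uw_v$, we have $F(u)<ue^{-u}\le1/e$ for $u>0$. Theorem 1 then gives $\kappa>e$. For a pipeline the product telescopes to $F(u)=u(1-u)$, so $\kappa=4$. Any other tree has two leaves, of positive shares $a$ and $b$. Lemma 4 with $u=1/2$ gives $1/\kappa\ge1/4+ab/8$. $\Box$

### 4.4 Parallel pipelines

Suppose that the root has share zero and that its children head pipelines of total shares $c_1,\dots,c_n$. The product in $F$ telescopes along each pipeline, giving $F(u)=u\prod_i(1-c_iu)$. This function vanishes at both ends of its domain, so its maximum is interior. Lemma 3 attains that maximum when $U_i$ consists of the root and the $i$th pipeline. We have proved the following.

**Theorem 3** *For pipelines of shares $c_1,\dots,c_n$ joined by a root of share zero,*
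$$\frac1{\kappa(T)}=\max_{0\le z\le1/\max_ic_i}\ z\prod_{i=1}^n(1-c_iz).$$
*The optimum is attained by rerunning the pipelines in any fixed cyclic order, with the levels of Lemma 3.*

That is, cheap and expensive branches can be rerun equally often, however unequal their shares. Only the spacing of the levels needs to change. Equal shares give the known value $(1+1/n)^{n+1}$, and shares $3/4$ and $1/4$ give approximately $3.565$.

When each pipeline is a single component, $C(t)$ is the expected cost of a bidder who uses the $i$th bid sequence with probability $c_i$. The theorem therefore also gives the optimal ratio for online bidding with any prescribed finite random seed.

### 4.5 Compositions with two leaves

A tree with two leaves consists of two branches, of shares $a$ and $b$, and a trunk of share $r$ formed by the common ancestors of the leaves. Telescoping gives
$$F(u)=u\,(1-ru)\cdot\frac{1-ru-au}{1-ru}\cdot\frac{1-ru-bu}{1-ru}.$$
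This is the expression in Lemma 4, and again its maximum is interior.

**Theorem 4** *For a composition with two leaves, branch shares $a,b$ and trunk share $r$,*
$$\frac1{\kappa(T)}=\max_{0\le u\le1/D}\left(u(1-u)+\frac{ab\,u^3}{1-ru}\right).$$
*The optimum is attained by rerunning the branches alternately, with the trunk after each.*

### 4.6 A composite mail sorter

As an illustration, suppose that the mail sorter of Russell and Subramanian has three components with equal shares. One reads the zipcode, one reads the city name, and an arbiter reconciles the two readings.

With $y=z/3$, Equation 2 becomes $k=(1+y)^2/(3y(1-y)^2)$. This is least at $y=\sqrt5-2$, where successive levels differ by the golden ratio $\varphi=(1+\sqrt5)/2$. At stage $j\ge1$ the optimal program reruns the older reader for time $\varphi^{j+2}/3$, and then the arbiter for time $\varphi^{j+1}/3$. Its speed-up is
$$\kappa=\varphi^5/3\approx3.697 .$$
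The same three shares arranged in a pipeline require a speed-up of 4.

## 5. Asymptotic Speed-Up in General Trees

In a large tree, the designer must decide how finely to stagger. Large groups of components delay each improvement. Small groups cause their common ancestors to be rerun many times. A single quantity captures this trade-off.

**Definition 5** *Overhead: a cut is a set $K$ of vertices that meets every leaf-to-root path exactly once. The overhead of $T$ is*
$$\Gamma(T)=\min_{\text{cuts }K}\left[\ \sum_{v\in K}W_v\bigl(W_v+\sqrt{d_v}\bigr)+\Bigl(1-\sum_{v\in K}W_v\Bigr)\right].$$

The last term is the share of the components lying above the cut, on the side of the root. The overhead can be computed from the leaves upward. A leaf has value $W_v(W_v+\sqrt{d_v})$. Any other vertex takes the smaller of this expression and $w_v$ plus the values of its children.

**Theorem 5** *For every composition,*
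$$\Gamma(T)/120\ \le\ \kappa(T)-e\ \le\ 80\,\Gamma(T).$$

We have not tried to optimize the constants. The next two subsections prove the two inequalities.

### 5.1 Constructing a schedule from a cut

Take an optimal cut and write $\Gamma=S+h$, where $S$ is the first sum in Definition 5 and $h$ is the share above the cut. List the cut vertices in depth-first order and divide them into consecutive groups. A group ends at $v$ as soon as the sum of the $W$'s in it, including $W_v$, reaches $\sqrt{d_v}$. The final group may instead end because the list is exhausted.

Let $s_i$ be the sum of the $W$'s in group $i$, and let $\ell_i$ be its last vertex. At every earlier vertex $v$ of the group, the partial sum is less than $\sqrt{d_v}$. Hence
$$(s_i-W_{\ell_i})^2\le2\sum_{v\text{ in group }i}W_v\sqrt{d_v}.$$
Since $s_i^2\le2(s_i-W_{\ell_i})^2+2W_{\ell_i}^2$, we obtain $\sum_is_i^2\le4S$.

Let $U_i$ consist of the subtrees of group $i$ and all their ancestors, and write $w(U_i)=s_i+h_i$. A vertex above the cut belongs to a consecutive range of these sets. If it belongs to both $U_i$ and $U_{i+1}$, it is a proper ancestor of $\ell_i$. For every group but the last, $d_{\ell_i}\le s_i^2$. Thus $\sum_ih_i\le h+4S\le4\Gamma$, and
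$$\sum_iw(U_i)\le1+4\Gamma,\qquad \sum_iw(U_i)^2\le\sum_i(s_i^2+2h_i)\le12\,\Gamma .$$

If $\Gamma\le1/48$, every $w(U_i)$ is at most $1/2$. We apply Lemma 3 with $z=1$ and use $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$. This gives $\ln\kappa\le1+16\Gamma$. If $\Gamma>1/48$, then $\ln\kappa\le\ln4\le1+20\Gamma$. In both cases
$$\kappa-e\le\kappa\ln(\kappa/e)\le80\,\Gamma .$$

### 5.2 Extracting a cut from a schedule

Fix a schedule of ratio $k\le4$. Here and in the appendix, $O(1)$ denotes a quantity that may depend on the schedule but is bounded as $J\to\infty$.

**Lemma 6** *Let $y_j=\Delta_j/(kt_j)$. Then $y_j<1$, and*
$$\sum_{j=1}^J-\ln(1-y_j)\le\ln t_J+\ln k .$$

**Proof:** We have $0<C_{j-1}/C_j=1-\Delta_j/C_j\le1-y_j$. The sum is therefore at most $\ln(C_J/C_0)\le\ln(kt_J)$. $\Box$

For $v\in U_j$, call $[\ln t_j,\ln x_v^j)$ a *gap* of $v$, and let $g_{vj}$ be its length. Then
$$ky_j=\sum_{v\in U_j}w_ve^{g_{vj}}\ge w(U_j).$$
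The gaps of $v$ that begin at stages $j\le J$ have total length at least $\ln t_J-O(1)$. Put $\psi(g)=e^g-eg$, which is nonnegative. Multiplying the inequality of Lemma 6 by $k$ and using $-\ln(1-y)\ge y+y^2/2$, we get
$$\sum_{j=1}^J\Bigl[\sum_{v\in U_j}w_v\psi(g_{vj})+\tfrac18w(U_j)^2\Bigr]\le(k-e)\ln t_J+O(1). \tag{5}$$

Divide the logarithmic axis into *windows* $[2i,2i+2)$, discarding the finitely many that begin before $\max_v\ln x_v^0$. In a given window, let $m_v$ be the number of points of $\ln B_v$. Call $v$ *idle* if $m_v=0$ and *busy* if $m_v\ge8$. Define
$$I=\sum_{v\text{ idle}}w_v,\qquad N=\sum_{v\text{ busy}}w_vm_v,\qquad Q=\sum_{j:\ \ln t_j\text{ in the window}}w(U_j)^2 .$$

Each window inside $[0,\ln t_J]$ can be charged a separate amount $I+(N+Q)/8$ from the left side of (5). The $Q$ term is immediate, and the other two arise as follows.

- If $v$ is idle, the window lies in a gap of $v$ of length $g\ge2$. Such a gap contains at most $g/2$ windows, and $\psi(g)\ge g/2$.
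- If $v$ is busy, then $m_v-1$ of its gaps lie inside the window, and at most three of them are longer than $1/2$. Each of the others has $\psi\ge\psi(1/2)>1/4$. Together they contribute at least $w_v(m_v-4)/4\ge w_vm_v/8$.

We now show that every window yields a cut. The busy vertices form a closed set. On each path from the root to a leaf, take the first vertex that is not busy, or the leaf if all are busy. The vertices above this cut and the busy leaves in it contribute at most twice their share to the expression in Definition 5. Their contribution is thus at most $N/4$.

Let $v$ range over the remaining cut vertices, and let $j$ range over the stages in the window. Let $V_v$ be the share of the vertices of $T_v$ that are not idle. Then $V_v\le\sum_jw(U_j\cap T_v)$, and
$$\sum_vW_v\bigl(W_v+\sqrt{d_v}\bigr)\le3I+\sum_vV_v^2+\sum_vV_v\sqrt{d_v}.$$
A set $U_j$ that meets $T_v$ contains $v$, so at most seven such sets meet $T_v$. The Cauchy–Schwarz inequality gives $\sum_vV_v^2\le7Q$.

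Such a set also contains the proper ancestors of $v$, all of which are busy. If $n_j$ is the share of the busy members of $U_j$, it follows that
$$\sum_vV_v\sqrt{d_v}\le\sum_jw(U_j)\sqrt{n_j}\le\tfrac12\sum_j\bigl(w(U_j)^2+n_j\bigr)=\tfrac12(Q+N).$$
Altogether,
$$\Gamma\le3I+\tfrac{15}2Q+\tfrac34N\le60\bigl(I+(N+Q)/8\bigr).$$
There are $\frac12\ln t_J-O(1)$ windows inside $[0,\ln t_J]$. Letting $J\to\infty$ in (5) gives $k-e\ge\Gamma/120$, which completes the proof of Theorem 5. $\Box$

### 5.3 Consequences

**Corollary 1** *For every composition, $D^2/240\le\kappa-e\le240\sqrt D$. Hence a sequence of compositions has $\kappa\to e$ if and only if $D\to0$.*

**Proof:** A heaviest path meets an optimal cut at some $v$. Then $D\le W_v+h$, so $\Gamma\ge W_v^2+h\ge D^2/2$.

For the upper bound, cut each path from the root at its first vertex with $W_v\le\sqrt D$. Every leaf satisfies this condition. The lowest vertices above the cut have disjoint subtrees of share greater than $\sqrt D$. The part above the cut is therefore a union of at most $1/\sqrt D$ paths, and has share at most $\sqrt D$. Each cut vertex has $W_v+\sqrt{d_v}\le2\sqrt D$, so $\Gamma\le3\sqrt D$. $\Box$

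**Corollary 2** *For the complete binary tree on $n$ components with equal shares,*
$$\kappa=e+\Theta\bigl(\sqrt{(\log n)/n}\,\bigr).$$

**Proof:** The upper bound follows from $D=\log_2(n+1)/n$. A vertex of depth at least $\frac14\log_2n$ has $\sqrt{d_v}\ge\frac12\sqrt{(\log_2n)/n}$, and any other vertex has $W_v\ge\frac12n^{-1/4}$. Every cut therefore has cost at least the smaller of these two numbers. $\Box$

## 6. The Complexity of Exact Optimality

The formulas of section 4 raise the question of whether every tree admits a simple exact solution. The obstacle appears when combining the inputs is much more expensive than computing them. It is then best, to leading order, to use just two groups, and these should be balanced.

Let $\beta(T)$ be the maximum of $w(A)\,w(A')$ over disjoint, possibly empty, unions of subtrees $A$ and $A'$.

**Theorem 6** *There is an absolute constant $c_0$ such that, whenever the root has share $1-\epsilon$ with $\epsilon\le1/4$,*
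$$|\kappa(T)-4+4\beta(T)|\le c_0\,\epsilon^3 .$$

Since $\beta\le\epsilon^2/4$, the upper bound on $\kappa$ follows from Lemma 4 with $u=1/2$, which gives $4/\kappa\ge1+\beta/(1+\epsilon)$. The lower bound is proved in the appendix.

Theorem 6 shows that Theorem 1 is not always tight. For a root with three equal leaves, $\kappa=4-\frac89\epsilon^2+O(\epsilon^3)$, whereas $1/F(1/2)=4-\frac43\epsilon^2+O(\epsilon^3)$.

**Theorem 7** *Given a composition with rational shares and a rational number $\theta$, it is NP-hard to decide whether $\kappa(T)\le\theta$. This holds for trees of depth one, and also for binary trees.*

**Proof:** We reduce from the NP-complete PARTITION problem (Karp, 1972). It asks whether positive integers $s_1,\dots,s_n$, with sum $s$, can be split into two sets of equal sum.

Take $c_0$ to be a positive integer, and put $\epsilon=1/(4c_0s^2)$. Give the root share $1-\epsilon$, and attach leaves of shares $\epsilon s_i/s$. If an equal split exists, then $4\beta=\epsilon^2$. Otherwise $4\beta\le\epsilon^2-\epsilon^2/s^2$. The error in Theorem 6 is at most $\epsilon^2/(4s^2)$, so the threshold
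$$\theta=4-\epsilon^2+\epsilon^2/(2s^2)$$
separates the two cases. Inserting components of share zero makes the tree binary without changing $\beta$. $\Box$

## 7. Conclusions And Further Work

For tree-structured systems with fixed shares, the fourfold cost of universality is necessary only in pipelines. Every other tree gains by keeping intermediate results, and the cost approaches $e$ as the share of the heaviest chain of dependent work vanishes. The programs that achieve these gains are periodic and keep only the latest output of each component. We found optimal programs for two classes of compositions, and showed that finding the exact constant in general is NP-hard.

The main restriction is that the shares do not depend on the deadline. If the optimal allocations merely satisfy $\tau_v(t)\le\rho\,w_vt$ for some $\rho\ge1$, then a $k$-universal program suffices on $\rho kM$, so the gains survive a small amount of drift. We do not know the optimal constant when the shares change substantially. Our normal form also uses the fact that each output has one consumer, and shared subexpressions would need a different treatment. Other natural problems are to approximate $\kappa$ arbitrarily well in polynomial time, and to extend the potential of section 4.2 to several processors.

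## Appendix: Additional Proofs

**Lemma 2** *A $k$-universal program exists if and only if a schedule of ratio $k$ exists.*

**Proof:** Given a schedule, execute its stages in order, running children before parents and always using the latest inputs. A run of $v$ at stage $j$ gets runtime $w_vx_v^j$. Because the sets $B_v$ are nested, each child $c$ of $v$ has $x_c^j\ge x_v^j$. By induction, the latest result of $v$ after stage $j$ has level at least $x_v^j$. For $t_j\le t<t_{j+1}$, the root thus exceeds level $t$ after work $C_j\le kt$.

Conversely, take a $k$-universal program and $t\ge1$. The first root result of level greater than $t$ is also the first of level at least $t'$, for every $t'$ slightly greater than $t$. It is therefore complete within work $kt$. Let $L_v(t)$ be the highest level that $v$ has reached at that moment. If $p$ is the parent of $v$, then $L_v(t)\ge L_p(t)>t$.

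Let $R_v$ be the set of record levels of $v$ that exceed 1. It is unbounded, and has finitely many points in any bounded interval. A result of $v$ with level $a$ needs a run of length at least $w_va$, so
$$\sum_vw_v\sum_{a\in R_v,\ a\le L_v(t)}a\le kt. \tag{6}$$

We define the schedule from the root downward, starting with $B_{\rm root}=R_{\rm root}$. If $v$ has parent $p$, let $f(a)$ be the largest element of $B_p$ not exceeding $a$, and put
$$B_v=\{f(a):a\in R_v,\ a\ge\min B_p\}.$$

We claim that $b_v(t)\le L_v(t)$. At the root there is equality. If the claim holds for $p$, then $L_v(t)\ge b_p(t)$, so $f(L_v(t))\ge b_p(t)>t$. Hence $b_v(t)\le f(L_v(t))\le L_v(t)$, as claimed.

Since $f$ is nondecreasing, every $b\in B_v$ with $b\le b_v(t)$ equals $f(a)$ for some $a\in R_v$ with $b\le a\le L_v(t)$. Distinct values of $b$ have distinct values of $a$. Thus (6) gives $C(t)\le kt$. $\Box$

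**Theorem 6 (lower bound)** *If the root has share $1-\epsilon$ with $\epsilon\le1/4$, then $\kappa\ge4-4\beta-O(\epsilon^3)$, with an absolute implied constant.*

**Proof:** Fix a schedule of ratio $k\le4$. Let $E_j=T\setminus U_j$, which is a union of subtrees, and define
$$\alpha_j=w(E_j),\qquad\sigma_j=w(E_j\cup E_{j+1}),\qquad\gamma_j=w(E_j\cap E_{j+1}),\qquad\mu_j=1-2\alpha_j .$$
The first three numbers are at most $\epsilon$. Let $P_j=U_j\cap E_{j+1}$, which has share $\sigma_j-\alpha_j$. With $y_j$ as in Lemma 6,
$$ky_j=(1-\sigma_j)\frac{t_{j+1}}{t_j}+\sum_{v\in P_j}w_v\frac{x_v^j}{t_j}.$$

Apply the weighted arithmetic–geometric mean inequality, with weight $1-2\sigma_j$ on the first term and $2w_v$ on each of the others. The weights sum to $\mu_j$, so
$$\mu_j\ln\frac{ky_j}{\mu_j}\ge(1-2\sigma_j)\ln\frac{1-\sigma_j}{1-2\sigma_j}-2(\sigma_j-\alpha_j)\ln2+\lambda_j, \tag{7}$$
where
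$$\lambda_j=(1-2\sigma_j)\ln\frac{t_{j+1}}{t_j}+\sum_{v\in P_j}2w_v\ln\frac{x_v^j}{t_j}.$$

Expand $\sum_{j\le J}\lambda_j$ in the increments $\ln(t_{i+1}/t_i)$. All coefficients are nonnegative. Consider an index $i\le J$ with $t_i\ge\max_vx_v^0$. A component contributes $2w_v$ to its coefficient through the sums over $P_j$ exactly when it lies in $E_i\cup E_{i+1}$. The coefficient is therefore $(1-2\sigma_i)+2\sigma_i=1$. Hence
$$\sum_{j\le J}\lambda_j\ge\ln t_J-O(1). \tag{8}$$

Maximizing $y^\mu(1-y)$ over $0<y<1$ shows that
$$-\ln(1-y)\ge\mu\ln(y/\mu)+(1+\mu)\ln(1+\mu).$$
Combining this with (7), (8) and Lemma 6, we obtain
$$\ln(k/4)\sum_{j\le J}\mu_j\ge\sum_{j\le J}\xi_j-O(1), \tag{9}$$
where
$$\begin{aligned}\xi_j&=(4\alpha_j-2\sigma_j)\ln2+2(1-\alpha_j)\ln(1-\alpha_j)+(1-2\sigma_j)\ln\frac{1-\sigma_j}{1-2\sigma_j}\\&=(2\ln2-1)(2\alpha_j-\sigma_j)+\alpha_j^2-\tfrac12\sigma_j^2+O(\epsilon^3).\end{aligned}$$

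In the sum we may replace $2\alpha_j$ by $\alpha_j+\alpha_{j+1}$, and $\alpha_j^2$ by $\frac12(\alpha_j^2+\alpha_{j+1}^2)$, at a total cost of $O(1)$. Since $\sigma_j=\alpha_j+\alpha_{j+1}-\gamma_j$, the $j$th term becomes
$$(2\ln2-1)\gamma_j+\tfrac12\gamma_j^2-w(E_j\setminus E_{j+1})\,w(E_{j+1}\setminus E_j)+O(\epsilon^3).$$

The first two terms are nonnegative. No member of $E_j\setminus E_{j+1}$ is an ancestor or a descendant of a member of $E_{j+1}\setminus E_j$, because $E_j$ and $E_{j+1}$ are unions of subtrees. The two differences therefore lie in disjoint unions of subtrees, and the product of their shares is at most $\beta$.

Finally, $\mu_j\ge1-2\epsilon$ and $\ln(k/4)\le0$. Dividing (9) by $J$ and letting $J\to\infty$ gives
$$(1-2\epsilon)\ln(k/4)\ge-\beta-O(\epsilon^3).$$
As $\beta\le\epsilon^2/4$, it follows that $k\ge4-4\beta-O(\epsilon^3)$. $\Box$
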